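# Short Proofs for the Generalized Ridge and Model Averaging Link and for Optimal Window-Width Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ullah, Wan, Wang, Zhang and Zou (2014) identified generalized ridge estimators with averages of sub-models formed from orthogonalized regressors. They also gave conditions under which two rules for selecting the window-widths of their semiparametric ridge estimator are asymptotically optimal. This paper proves these results more simply. The identity expresses the fact that a cube is the convex hull of its vertices. Both optimality results follow from one use of the triangle inequality, which yields a finite-sample bound for a full-rank linear model with uncorrelated, homoskedastic errors. With a fixed number of regressors and a fixed error variance, it suffices that the minimal prediction risk diverge or, under estimation loss, that the minimal risk times the smallest eigenvalue of $X'X$ diverge. The original conditions imply these. Two examples show that the new conditions are strictly weaker and that divergence cannot be replaced by a fixed lower bound.

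## 1 Introduction

Ridge regression (Hoerl and Kennard (1970a, b)) stabilizes the ordinary least squares (OLS) estimator by shrinking it. The generalized ridge regression (GRR) estimator assigns a separate biasing factor to each principal component. Ullah, Wan, Wang, Zhang and Zou (2014), henceforth UWWZZ, introduced a related semiparametric (SP) estimator whose biasing factors are determined by kernel window-widths. They showed that GRR and model averaging (MA) coincide once the regressors are orthogonalized (their equation (24)). They also established the asymptotic optimality of window-widths selected by the criterion of Mallows (1973) or by an estimate of the coefficient risk (their (38) and (50), together with risk versions). Their paper labels no single theorem, so we prove all of these statements.

Representations of ridge estimators as averages of restricted least squares estimators go back to Leamer and Chamberlain (1976), and the passage between nested-model weights and shrinkage factors appears in Hansen (2007, 2014). The usual route to asymptotic optimality is that of Li (1986, 1987): expand the criterion and the risk around the loss, and show that each remainder is uniformly small relative to the risk. This route was taken by Hansen (2007), Wan, Zhang and Zou (2010) and Zhang, Wan and Zou (2013), whose steps UWWZZ follow. For finitely many candidate estimators, Zhang (2021) weakened the conditions, Peng (2025) obtained oracle inequalities under fourth moments, and Peng (2026) obtained sharp ones under sub-Gaussian errors by chaining. These works reach high-dimensional settings that ours does not.

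The aim here is to remove the expansions. The shortest earlier proofs of the UWWZZ optimality results that we know are their own, which control six remainder terms for one criterion and two further remainders for the other. We show instead that the square roots of the criterion, the loss and the risk all lie within one common distance of the length of the bias vector. This handles both criteria at once and needs no uniform integrability assumption. The ingredients are classical. Projecting the noise onto the regressor space is standard (see Rigollet and Hütter (2023)), as is the use of the triangle inequality in minimum distance estimation (Devroye and Lugosi (2001); see Behr and Munk (2017, Lemma A.8) for a least squares version). Our contribution is to treat the penalty and the variance as an extra coordinate, so that these ingredients give the entire proof. For the GRR–MA identity the saving is modest, because the original calculation is already short.

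Section 2 defines the estimators, and Section 3 proves the identity in both directions. Section 4 proves the optimality results. Section 5 examines the conditions through two examples, and Section 6 concludes.

## 2 Ridge-Type Estimators of the Regression Coefficients

We work with the model of UWWZZ,

$$Y=X\beta+U,\qquad EU=0,\qquad EUU'=\sigma^2I_n, \tag{1}$$

where $X$ is a nonrandom $n\times q$ matrix of rank $q<n$ and $0<\sigma^2<\infty$. Write $\mu=X\beta$, $V=(X'X)^{-1}$ and $P=XVX'$. The OLS estimator is $\hat\beta=VX'Y$, and $\hat\sigma^2=\|Y-X\hat\beta\|^2/(n-q)$, where $\|\cdot\|$ is the Euclidean norm. Since $P$ is an orthogonal projection of rank $q$,

$$E\|PU\|^2=q\sigma^2,\qquad E\hat\sigma^2=\sigma^2. \tag{2}$$

For a vector $h=(h_1^2,\dots,h_q^2)'$ of squared window-widths, the SP estimator is

$$\tilde\beta(h)=MX'Y,\qquad M=M(h)=(X'X+D)^{-1}, \tag{3}$$

where $D=n\mu_2\,\mathrm{diag}(h_1^2,\dots,h_q^2)$ and $\mu_2>0$ is the second moment of the kernel. For symmetric matrices, let $B_1\preceq B_2$ mean that $B_2-B_1$ is positive semidefinite. Since $X'X\preceq X'X+D$,

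$$0\preceq M\preceq V. \tag{4}$$

Next, write $X'X=G\Lambda G'$ with $G$ orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_q)$. Put $Z=XG$ and $\alpha=G'\beta$, so that $Z'Z=\Lambda$. For $K=\mathrm{diag}(k_1,\dots,k_q)$, the GRR estimator of $\alpha$ is

$$\hat\alpha(K)=\arg\min_a\Big\{\|Y-Za\|^2+\sum_{j=1}^qk_ja_j^2\Big\}, \tag{5}$$

and that of $\beta$ is $G\hat\alpha(K)$. For finite $K$ this gives $\hat\alpha(K)=(\Lambda+K)^{-1}Z'Y$. We allow $k_j\in[0,\infty]$, reading $k_j=\infty$ as the restriction $a_j=0$. The OLS estimator of $\alpha$ is $\hat\alpha=\hat\alpha(0)$.

## 3 Ridge Estimators as Model Averages

Let sub-model $s$ retain the columns of $Z$ indexed by $\Psi_s\subseteq\{1,\dots,q\}$. Let $\hat\alpha^{(s)}$ be its OLS estimator, with zeros in the omitted positions. For weights $w_s\ge0$ summing to one, define

$$\hat\alpha(w)=\sum_sw_s\hat\alpha^{(s)},\qquad w_j^*=\sum_{s:\,j\in\Psi_s}w_s. \tag{6}$$

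The identity is

$$\hat\alpha(w)=\hat\alpha(K)\ \text{ for all }Y\quad\Longleftrightarrow\quad w_j^*=\frac{\lambda_j}{\lambda_j+k_j},\quad j=1,\dots,q. \tag{7}$$

**Proof of (7).** Because $Z'Z$ is diagonal, (5) is minimized one coordinate at a time, which gives

$$\hat\alpha_j(K)=t_j\hat\alpha_j,\qquad t_j=\frac{\lambda_j}{\lambda_j+k_j}. \tag{8}$$

Thus the estimator is linear in the point $t$ of the cube $[0,1]^q$. Sub-model $s$ is the vertex with $t_j=1$ on $\Psi_s$ and $t_j=0$ elsewhere, and the $w$-average of these vertices is $w^*$. As $\hat\alpha$ can be any vector in $\mathbb R^q$, distinct points of the cube give distinct estimators. ∎

Hence every MA estimator (6) is a GRR estimator, with $k_j=\lambda_j(1/w_j^*-1)$. Conversely, every GRR estimator is an average of at most $q+1$ nested sub-models, the empty one being allowed. To see this, relabel the columns so that $t_1\ge\dots\ge t_q$, put $t_0=1$ and $t_{q+1}=0$, and take

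$$\Psi_s=\{1,\dots,s\},\qquad w_s=t_s-t_{s+1},\qquad s=0,\dots,q. \tag{9}$$

These weights are nonnegative and sum to one, and $w_j^*=\sum_{s\ge j}w_s=t_j$.

Equation (8) holds for each sample, so both constructions remain valid when $w$ or $K$ depends on the data. They also cover the version of the SP estimator that UWWZZ link to MA, namely (3) computed from $Z$ in place of $X$. That estimator is the GRR estimator with $k_j=n\mu_2h_j^2$.

## 4 Asymptotic Optimality of the Selected Window-Widths

Let $H$ be a nonempty, nonrandom set of vectors $h$, possibly depending on $n$. UWWZZ consider two losses, each with its own selection criterion:

$$L_1(h)=\|X\tilde\beta(h)-\mu\|^2,\qquad C_1(h)=\|Y-X\tilde\beta(h)\|^2+2\hat\sigma^2\mathrm{tr}(XMX'), \tag{10}$$

$$L_2(h)=\|\tilde\beta(h)-\beta\|^2,\qquad C_2(h)=\|\tilde\beta(h)-\hat\beta\|^2+2\hat\sigma^2\mathrm{tr}(M). \tag{11}$$

Put $R_i(h)=EL_i(h)$ and $\xi_i=\inf_HR_i$, and let $\hat h_i$ minimize $C_i$ over $H$. As in UWWZZ, measurable minimizers are assumed to exist.

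### 4.1 One Bound for Both Criteria

Let $A$ be any nonrandom matrix with $A'A\preceq X'X$, and define

$$\begin{aligned}
L(h)&=\|A(\tilde\beta(h)-\beta)\|^2,\qquad R(h)=EL(h),\\
C(h)&=\|A(\tilde\beta(h)-\hat\beta)\|^2+2\hat\sigma^2\mathrm{tr}(AMA').
\end{aligned} \tag{12}$$

Let $\hat h$ minimize $C$ over $H$, and suppose that $\xi=\inf_HR>0$. Here $R(\hat h)$ denotes the function $R$ evaluated at $\hat h$. Under model (1), for each $T\in\{L(\hat h),\ \inf_HL,\ R(\hat h)\}$,

$$E\Big(\sqrt{T/\xi}-1\Big)^2\le\frac{64\,q\sigma^2}{\xi}. \tag{13}$$

**Proof of (13).** If $0\preceq N\preceq V$, then $0\preceq XNX'\preceq P\preceq I_n$. Together with $X'=X'P$ and $A'A\preceq X'X$, this gives

$$\|ANX'U\|\le\|XNX'PU\|\le\|PU\|,\qquad 0\le\mathrm{tr}(ANA')\le\mathrm{tr}(XNX')\le q. \tag{14}$$

By (4), we may take $N=M$ or $N=V-M$.

Let $b(h)=A(E\tilde\beta(h)-\beta)$ be the bias vector. Since $\tilde\beta(h)=E\tilde\beta(h)+MX'U$ and $\hat\beta=\beta+VX'U$,

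$$\begin{aligned}
L(h)&=\|b(h)+AMX'U\|^2,\\
R(h)&=\|b(h)\|^2+E\|AMX'U\|^2,\\
C(h)&=\|b(h)-A(V-M)X'U\|^2+2\hat\sigma^2\mathrm{tr}(AMA').
\end{aligned}$$

By (2) and (14), each line has the form $\|b(h)+y\|^2+p$, where $p\ge0$ and

$$\|y\|^2+p\le\delta^2:=\|PU\|^2+q\sigma^2+2q\hat\sigma^2.$$

Note that $\delta$ does not depend on $h$. The triangle inequality for the vectors $(b(h)+y,\sqrt p)$ and $(b(h),0)$ gives

$$\Big|\sqrt{F(h)}-\|b(h)\|\Big|\le\delta\qquad\text{for all }h\in H\text{ and }F\in\{L,R,C\}. \tag{15}$$

Put $b_*=\inf_H\|b(h)\|$. For $F=L$ or $F=R$, (15) and the definition of $\hat h$ yield

$$b_*-\delta\le\inf_H\sqrt F\le\sqrt{F(\hat h)}\le\sqrt{C(\hat h)}+2\delta=\inf_H\sqrt C+2\delta\le b_*+3\delta. \tag{16}$$

So $\sqrt T$ and $\sqrt\xi$ lie in one interval of length $4\delta$. Since $E\delta^2=4q\sigma^2$ by (2), the bound (13) follows. ∎

If $q\sigma^2/\xi\to0$, then $\sqrt{T/\xi}\to1$ in mean square by (13). Hence $T/\xi\to1$ in probability and $ET/\xi\to1$. Applying this to the three choices of $T$, we obtain

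$$\frac{L(\hat h)}{\inf_HL(h)}\xrightarrow{p}1,\qquad\frac{R(\hat h)}{\inf_HR(h)}\xrightarrow{p}1,\qquad\frac{EL(\hat h)}{\inf_HR(h)}\to1. \tag{17}$$

It remains to choose $A$.

#### 4.1.1 Prediction Loss and the Mallows Criterion

Assume that

$$q\sigma^2/\xi_1\to0. \tag{18}$$

Then (17) holds for $(L_1,R_1,\hat h_1)$. Indeed, for $A=X$ we have $L=L_1$, and $C_1=C+\|Y-X\hat\beta\|^2$ by Pythagoras' theorem. Thus $C_1$ and $C$ have the same minimizers.

UWWZZ keep $q$ and $\sigma^2$ fixed and assume that

$$\mu'\mu=O(n),\quad X'U=O_p(n^{1/2}),\quad n^{-1}X'X\to\Phi,\quad\xi_1\to\infty,\quad\xi_1^{-2}\mu'\mu\to0,$$

with $\Phi$ positive definite. The fourth condition alone implies (18). This proves their (38), and also its risk version without their additional assumption of uniform integrability.

#### 4.1.2 Estimation Loss

Let $\lambda_{\min}$ be the smallest eigenvalue of $X'X$, and assume that

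$$q\sigma^2/(\lambda_{\min}\xi_2)\to0. \tag{19}$$

Then (17) holds for $(L_2,R_2,\hat h_2)$. Indeed, $A=\lambda_{\min}^{1/2}I_q$ satisfies $A'A\preceq X'X$ and gives $(L,R,C)=\lambda_{\min}(L_2,R_2,C_2)$.

Here UWWZZ assume that

$$\max_jh_j^2\to0,\quad X'U=O_p(n^{1/2}),\quad n^{-1}X'X\to\Phi,\quad n^{1/2}\xi_2\to\infty.$$

The third condition makes $\lambda_{\min}/n$ converge to a positive number, so (19) reduces to $n\xi_2\to\infty$, which the fourth implies. This proves their (50) and (55), again without uniform integrability.

### 4.2 Scope of the Argument

The only property of the SP estimator used above is (4). The results therefore apply also to GRR estimators with $K$ in any nonrandom set, for which $M=G(\Lambda+K)^{-1}G'$. By (7), they apply to the model averages (6) as well.

If $X$ is random and the moment assumptions in (1) hold conditionally on $X$, then (13) holds conditionally, with conditional risks. By Chebyshev's inequality and bounded convergence, the first two limits in (17) then hold whenever $q\sigma^2/\xi\xrightarrow{p}0$.

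Finally, the proof uses only that the penalty in $C$ lies between $0$ and $2q\hat\sigma^2$. Under (18) or (19), the corresponding unpenalized criterion is thus asymptotically optimal too. In this regime, optimality gives no reason to prefer the Mallows penalty.

## 5 Two Examples

Let $q=1$, $X'X=n$ and $U\sim N(0,I_n)$. Index the window-width by $t=n/(n+D)$, and put $\theta=\sqrt n\beta$ and $z=\sqrt n\hat\beta\sim N(\theta,1)$. Then

$$L_1=nL_2=(tz-\theta)^2,\qquad R_1=nR_2=(1-t)^2\theta^2+t^2,$$

and both criteria select $t$ by minimizing $(1-t)^2z^2+2\hat\sigma^2t$.

### 5.1 The Conditions Are Strictly Weaker

Take $\beta=1$ and $n>8$, and let $1-t$ range over $[n^{-1/3},2n^{-1/3}]$. Then $n^{1/3}\le\xi_1=n\xi_2\le n^{1/3}+1$, so (18) and (19) hold. However, $\xi_1^{-2}\mu'\mu\to\infty$ and $n^{1/2}\xi_2\to0$, so both sets of conditions in UWWZZ fail.

### 5.2 A Fixed Lower Bound Is Not Enough

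Fix $\theta\ge1$, so that $\beta=\theta/\sqrt n$, and let $t\in\{1/4,1/2\}$. Then $\xi_1=n\xi_2\ge\theta^2/4$. The criterion at $t=1/4$ minus that at $t=1/2$ equals $5z^2/16-\hat\sigma^2/2$. On the event $\{1/2\le z\le1,\ \hat\sigma^2>5/8\}$, the value $t=1/4$ is therefore selected, and its loss relative to the best loss is

$$\Big(\frac{\theta-z/4}{\theta-z/2}\Big)^2\ge\Big(1+\frac1{8\theta}\Big)^2.$$

Since $\hat\sigma^2\xrightarrow{p}1$, the probability of this event has a positive limit. Loss optimality thus fails however large the fixed value of $\theta$ may be. Xu and Zhang (2024) study related failures for model averaging when a true model of fixed dimension is among the candidates.

## 6 Conclusions

With orthogonalized regressors, sub-models are the vertices of the cube of GRR shrinkage factors, and this accounts for the link between GRR and MA. For window-width selection, inequality (15) places the criterion, the loss and the risk near the same bias term. It yields both optimality results of UWWZZ, with their risk versions, under the weaker conditions (18) and (19). Like the original conditions, these require bias to dominate variance throughout $H$. In particular, they exclude sets $H$ that contain the OLS estimator.
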